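# Two Cuts or Exponentially Many: Automating Stochastic Dual Dynamic Programming is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Dual Dynamic Programming (SDDP) and its generalization, Tropical Dynamic Programming (TDP), bound the value functions of a multistage stochastic program by maxima and minima of simple functions. We ask whether trial points and pruning rules can make these methods fast on every instance where a few such functions are enough.

We prove that they cannot, unless P = NP, when the state dimension is part of the input. Consider problems with linear dynamics, polyhedral costs, one fair coin per stage, and a known optimal value and policy. It is NP-hard to distinguish two cases. In the first, two affine cuts per stage certify the optimal value. In the second, a prescribed inverse-polynomial accuracy requires $2^{N^c}$ valid cuts at some stage, even if arbitrary continuous concave cuts are allowed. Here $2N$ is the state dimension and $c>0$ is an absolute constant.

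We prove similar gaps for $V$-shaped upper approximations and for belief-point bounds in partially observed problems. When the last cost is available only through a first-order oracle, the separation for cuts needs no complexity assumption.

## 1 Introduction

We consider a decision maker who controls a state during $T$ stages and who, at each stage, observes a noise before acting. The resulting Multistage Stochastic Program (MSP) is

$$
\min\ \mathbb E\Big[\sum_{t=0}^{T-1}c_t^{W_{t+1}}(x_t,u_t)+\psi(x_T)\Big],\qquad x_{t+1}=f_t^{W_{t+1}}(x_t,u_t),
$$

where $x_0$ is given, $x_t$ lies in a compact convex set $X_t$, and $u_t$ is a function of $W_1,\dots,W_{t+1}$. The noises are independent and finitely supported. The MSP is *linear-polyhedral* if its dynamics are linear and each cost is a finite maximum of affine functions restricted to a polytope.

The pointwise and average Bellman operators are

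$$
\mathcal B_t^w\phi(x)=\min_u\big(c_t^w(x,u)+\phi(f_t^w(x,u))\big),\qquad \mathfrak B_t\phi=\mathbb E\big[\mathcal B_t^{W_{t+1}}\phi\big].
$$

The value functions satisfy $V_T=\psi$ and $V_t=\mathfrak B_tV_{t+1}$.

The SDDP algorithm of Pereira and Pinto [18] approximates $V_t$ from below by affine cuts computed at *trial points*. Philpott, de Matos and Finardi [19] add upper approximations, and Baucke, Downward and Zakeri [6] use the gap between the two to choose the trial points. With TDP, Akian, Chancelier and Tran [1] extend this scheme to maxima and minima of general *basic functions* and prove its asymptotic convergence. They propose adding a projection step and treating Partially Observed Markov Decision Processes (POMDP).

The general iteration bounds for such methods are exponential in the dimension [15, 21], and Zhang and Sun [21] give instances on which their algorithm is that slow. Recent work studies the dependence on the horizon [16] and dimension-free guarantees [5]. These are bounds over classes of problems. The practical hope is that a particular problem needs only a few basic functions, and that good sampling, regularization [3] or pruning [8, 10] will find them.

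The final approximations are a proof of a bound on the optimal value. In the language of proof complexity, the hope is that this proof system is *automatable*: a proof can be found in time polynomial in the size of the shortest one. Atserias and Müller [4] showed that automating resolution is NP-hard, and [12] did the same for cutting-plane proofs of integer infeasibility. We borrow from them the form of the question. For POMDP, Hsu, Lee and Rong [13] showed that planning remains NP-hard when the optimally reachable beliefs have a small cover. We know of no such result for SDDP, where all decisions are continuous and the problem is convex.

In this article, we will:

1. Define the certificates produced by TDP and a family of problems on which to study them, in Section 2.
2. Give criteria for two cuts to suffice and for exponentially many to be needed, in Section 3.
3. Prove that separating these cases is NP-hard for linear-polyhedral MSP of growing dimension, at inverse-polynomial accuracy, in Section 4. We treat concave lower basic functions and $V$-shaped upper ones, and add an unconditional oracle version. Appendix A treats POMDP.

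The optimal value and an optimal policy of our instances are known in advance, so the whole difficulty lies in finding the basic functions.

## 2 Tropical certificates on a family of Lipschitz MSP

### 2.1 Lower and upper certificates

Following [1], given the current lower approximation $\underline V_{t+1}$, a function $\phi$ is *valid* if $\phi\le\mathfrak B_t\underline V_{t+1}$ on $X_t$. It is *tight* at a trial point if equality holds there. At time $T$, it is compared with $\psi$.

**Definition 1 (Lower certificate).** A lower certificate consists of finite nonempty sets $F_0,\dots,F_T$ of continuous concave functions on $X_0,\dots,X_T$ whose maxima $\underline V_t=\max F_t$ satisfy

$$
\underline V_T\le\psi,\qquad \underline V_t\le\mathfrak B_t\underline V_{t+1}.
$$

Its *size* is $\max_t|F_t|$ and its *error* is $V_0(x_0)-\underline V_0(x_0)$. It is *exact* if its error is zero.

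Monotonicity of $\mathfrak B_t$ gives $\underline V_t\le V_t$. It also shows that all the valid functions generated during a run, including those later discarded, form a certificate. A lower bound on size therefore applies to every choice of trial points and every pruning rule. Concave functions include affine cuts, downward cones and concave quadratics.

Let $\Delta$ be the simplex of probability row vectors on a finite set $S$. For a nonempty compact $P\subset\Delta$ and a function $J$ continuous on $P$, set

$$
J_P^*(\xi)=\max_{p\in P}\big(\langle p,\xi\rangle-J(p)\big),\qquad I_PJ(\mu)=\max_{\|\xi\|_\infty\le1}\big(\langle\mu,\xi\rangle-J_P^*(\xi)\big).
$$

The function $I_PJ$ is convex and 1-Lipschitz for $\|\cdot\|_1$. If $J$ has these two properties on $\Delta$, then $I_\Delta J=J$. For finite $P$, the minimax theorem gives

$$
I_PJ(\mu)=\min_\nu\Big(\sum_{p\in P}\nu(p)J(p)+\Big\|\mu-\sum_{p\in P}\nu(p)p\Big\|_1\Big),\tag{1}
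$$

where $\nu$ ranges over the probability laws on $P$.

**Definition 2 (Upper certificate).** Suppose that $X_t=\Delta$ and that the $V_t$ are convex and 1-Lipschitz for $\|\cdot\|_1$. An upper certificate consists of finite nonempty sets $P_t\subset\Delta$ and functions $\alpha_t:P_t\to\mathbb R$ such that

$$
\alpha_T\ge\psi\ \text{ on }P_T,\qquad \alpha_t\ge\mathfrak B_t(I_{P_{t+1}}\alpha_{t+1})\ \text{ on }P_t.
$$

Its size is $\max_t|P_t|$ and its error is $I_{P_0}\alpha_0(x_0)-V_0(x_0)$.

By (1), $I_P\alpha$ lies below each $V$-shaped function $\alpha(p)+L\|\cdot-p\|_1$ with $L\ge1$. It also lies below the convex interpolation used in [19]. Runs using either approximation thus yield upper certificates.

### 2.2 Labels, bits and penalties

Let $\mathcal L$ be a finite set of *labels*, partitioned into *blocks*. Some of the blocks, at least one, are declared *scanned*. Attach a bit to each label by setting

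$$
S=\mathcal L\times\{0,1\},\qquad N=|S|.
$$

The label marginal of $\lambda\in\Delta$ is $z(j)=\lambda(j,0)+\lambda(j,1)$. We regard functions of $z$ as functions of $\lambda$.

List the labels of the scanned blocks, one block after another, as $j_1,\dots,j_H$. Let $B_t$ be the block of $j_t$. For $w\in\{0,1\}$, let $M_t^w$ be the transition matrix of the map

$$
(j,\beta)\longmapsto
\begin{cases}
(j,w)&\text{if }j=j_t,\\
(j,\beta)&\text{if }j\in B_t\setminus\{j_t\},\\
(j,0)&\text{otherwise.}
\end{cases}
$$

This map writes $w$ on the current label and erases the bits outside the current block. It preserves label marginals.

**Definition 3 (Penalty).** A penalty is a nonnegative convex function $\Gamma$ on the probability vectors over $\mathcal L$, which is 1-Lipschitz for $\|\cdot\|_1$. We require that it has a zero, and that each zero gives equal mass to all blocks.

- A zero is *pure* if it charges exactly one label in each block.
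- For $\varepsilon>0$, the penalty is *$(k,\varepsilon)$-diffuse* if there is $\tau\ge9\varepsilon$ with the following property. Whenever $\Gamma(z)\le2\varepsilon$, the average over the scanned blocks of
$$
\Theta_B(z)=\sum_{j\in B}\min\big(z(j)/\tau,1\big)
$$
is at least $8k+2$.

The quantity $\Theta_B$ is a concave substitute for the size of the support in $B$. A pure zero records one coin at a time, whereas a vector with large $\Theta_B$ records many.

### 2.3 The MSP associated with a penalty

The problem $\mathrm{MSP}(\Gamma)$ has horizon $T=H+1$, and its noises are fair coins in $\{0,1\}$. For $t\le H$, the state is a pair $x=(x^0,x^1)$ in $X=[-1,1]^S\times[-1,1]^S$. The initial state is $0$.

At a stage $t<H$, the control is any $u\in X$, the next state is $u$, and

$$
c_t^w(x,u)=\max_{s\in S}\Big(x^w-\tfrac12M_{t+1}^0u^0-\tfrac12M_{t+1}^1u^1\Big)_s.
$$

At stage $H$, the cost is $\Gamma_\Delta^*(x^w)$ and the next state is $0$. Finally, $X_T=\{0\}$ and $\psi=0$.

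Write $\mathcal Ah(x)=\frac12\big(h(x^0)+h(x^1)\big)$. The next lemma is an instance of the conjugacy between cuts and points that underlies dual SDDP [17].

**Lemma 4.** Let $1\le t\le H$, and put $\widetilde J(\lambda)=\frac12\sum_wI_PJ(\lambda M_t^w)$. Then

$$
\mathfrak B_{t-1}(\mathcal AJ_P^*)=\mathcal A\widetilde J_\Delta^*.
$$

*Proof.* Writing the maximum over $S$ as a maximum over $\Delta$ gives

$$
\mathcal B_{t-1}^w(\mathcal AJ_P^*)(x)=\min_{u\in X}\max_{\lambda\in\Delta}\Big(\langle\lambda,x^w\rangle+\tfrac12\sum_{w'}\big(J_P^*(u^{w'})-\langle\lambda M_t^{w'},u^{w'}\rangle\big)\Big).
$$

The expression is convex in $u$ and affine in $\lambda$, so the minimum and maximum commute. Its minimum over $u$ is $\langle\lambda,x^w\rangle-\widetilde J(\lambda)$. It remains to average over $w$. ∎

**Corollary 5 (The solution is known).** In $\mathrm{MSP}(\Gamma)$, we have $V_t=\mathcal A\Gamma_\Delta^*$ for $t\le H$. These functions are 1-Lipschitz for $\|\cdot\|_\infty$. The optimal value is $0$, and keeping the state at $0$ is optimal. The single $V$-shaped function $\|\cdot\|_1$ at each stage certifies the upper bound.

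*Proof.* The formula holds at $t=H$. It propagates backward by Lemma 4, since $I_\Delta\Gamma=\Gamma$ and $\Gamma(\lambda M_t^w)=\Gamma(\lambda)$. We have $\Gamma_\Delta^*(0)=-\min\Gamma=0$, so the zero trajectory has cost $V_0(0)=0$. Choosing $u=0$ gives $\mathfrak B_t(\|\cdot\|_1)\le\|\cdot\|_1$. ∎

## 3 Size of the certificates for pure and diffuse penalties

Given finite nonempty sets $P_1,\dots,P_H\subset\Delta$, define continuous convex functions on $\Delta$ by

$$
J_H=\Gamma,\qquad J_{t-1}(\lambda)=\tfrac12\sum_wI_{P_t}J_t(\lambda M_t^w).\tag{2}
$$

**Lemma 6.** If $\Gamma$ is $(k,\varepsilon)$-diffuse and $\min_\Delta J_0\le\varepsilon$, then $\max_t|P_t|\ge\mathrm e^k$.

*Proof.* Let $K=\max_t|P_t|$, and let $\lambda_0$ minimize $J_0$. Construct a random sequence as follows. Given $\lambda_{t-1}$, toss a fresh fair coin $w_t$. Then draw $\lambda_t\in P_t$ from a law attaining (1) for $I_{P_t}J_t(\lambda_{t-1}M_t^{w_t})$. Let $d_t$ be the mean of that law minus $\lambda_{t-1}M_t^{w_t}$. Unrolling (2) gives

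$$
\mathbb E\Big[\sum_{t=1}^H\|d_t\|_1+\Gamma(\lambda_H)\Big]=J_0(\lambda_0)\le\varepsilon.\tag{3}
$$

Fix a block $B$, scanned at the times $t_0<t\le t_1$.

First, we show that $\lambda_{t_1}$ nearly agrees with the coins written on $B$. For $p\in\Delta$, let

$$
D_t(p)=\sum_{t_0<r\le t}p(j_r,1-w_r)
$$

be the mass on wrong bits. The definition of $M_t^w$ gives $D_t(pM_t^{w_t})=D_{t-1}(p)$. Since $D_t$ is linear with coefficients in $\{0,1\}$,

$$
\mathbb E D_t(\lambda_t)\le\mathbb E D_{t-1}(\lambda_{t-1})+\mathbb E\|d_t\|_1.
$$

By (3), $\mathbb E D_{t_1}(\lambda_{t_1})\le\varepsilon$.

Second, fix a deterministic $p\in P_{t_1}$ with label marginal $z$, and put $\theta_r=\min(z(j_r)/\tau,1)$. The terms of $D_{t_1}(p)$ are independent and nonnegative. The term indexed by $r$ is at least $\tau\theta_r/2$ with probability at least $1/2$. Using $\mathrm e^{-\theta}\le1-\theta/2$ on $[0,1]$, we obtain

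$$
\mathbb E\exp\big(-2D_{t_1}(p)/\tau\big)\le\prod_r\frac{1+\mathrm e^{-\theta_r}}2\le\exp\big(-\Theta_B(p)/4\big).
$$

Summing over the possible values of $\lambda_{t_1}$ yields

$$
\mathbb E\exp\big(\Theta_B(\lambda_{t_1})/4-2D_{t_1}(\lambda_{t_1})/\tau\big)\le K.
$$

By Jensen's inequality, $\mathbb E\Theta_B(\lambda_{t_1})\le4\ln K+8\varepsilon/\tau$.

Third, $\Theta_B$ is concave, $(1/\tau)$-Lipschitz, and unchanged by the matrices $M_t^w$. Hence

$$
\mathbb E\Theta_B(\lambda_t)\le\mathbb E\Theta_B(\lambda_{t-1})+\mathbb E\|d_t\|_1/\tau.
$$

Summing over $t>t_1$ gives $\mathbb E\Theta_B(\lambda_H)\le4\ln K+9\varepsilon/\tau\le4\ln K+1$.

Finally, (3) and Markov's inequality give $\Gamma(\lambda_H)\le2\varepsilon$ with probability at least $1/2$. Averaging over the scanned blocks and using diffuseness, we get $4k+1\le4\ln K+1$. ∎

**Lemma 7.** For every lower certificate of $\mathrm{MSP}(\Gamma)$ of size $K$, there are sets $P_t$ with $|P_t|\le2K$ such that the functions (2) satisfy $\underline V_0(0)\le-\min_\Delta J_0$.

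*Proof.* We construct the sets backward in time, maintaining

$$
\underline V_t\le\mathcal A(J_t)_\Delta^*.\tag{4}
$$

This holds for $t=H$. Suppose that it holds for some $t\ge1$, and let $\phi\in F_t$. Consider

$$
\tfrac12\sum_w\big(\langle\lambda^w,x^w\rangle-J_t(\lambda^w)\big)-\phi(x).
$$

This function is continuous, convex in $x\in X$ and concave in $(\lambda^0,\lambda^1)\in\Delta^2$. By (4), its min-max is nonnegative. The minimax theorem provides a pair $(\lambda^0,\lambda^1)$ for which it is nonnegative at every $x$.

Let $P_t$ collect the members of these pairs, one pair for each $\phi\in F_t$. Then $\underline V_t\le\mathcal A(J_t)_{P_t}^*$. Monotonicity and Lemma 4 give (4) at $t-1$. The claim is (4) at $t=0$ and $x=0$. ∎

We can now state the two criteria used in all our separations for cuts.

**Theorem 8 (Pure versus diffuse).** Let $\Gamma$ be a penalty.

1. If $\Gamma$ has a pure zero, then $\mathrm{MSP}(\Gamma)$ has an exact lower certificate with at most two affine cuts per stage. There are two trial points per stage such that one backward pass through them gives an exact certificate, whichever tight and valid affine cuts are selected.
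2. If $\Gamma$ is $(k,\varepsilon)$-diffuse, then every lower certificate of error at most $\varepsilon$ has size at least $\mathrm e^k/2$.

*Proof.* The second statement follows from Lemmas 6 and 7, since the optimal value is $0$.

For the first, fix a pure zero $z$. For $t\ge1$, let $\lambda_t^\beta$ have label marginal $z$, bit $\beta$ in block $B_t$, and bit $0$ elsewhere. Let $\lambda_0^0=\lambda_0^1$ have marginal $z$ and all bits zero. Then

$$
\lambda_{t-1}^\beta M_t^w\in\{\lambda_t^0,\lambda_t^1\}.\tag{5}
$$

For $1\le t\le H$, define

$$
\phi_t^\beta(x)=\tfrac12\sum_w\langle\lambda_{t-1}^\beta M_t^w,x^w\rangle.
$$

A maximum over $S$ is at least the average under $\lambda_t^\beta$. Thus, for $t<H$ and both values of $\beta$,

$$
c_t^w(x,u)+\phi_{t+1}^\beta(u)\ge\langle\lambda_t^\beta,x^w\rangle.
$$

Also $\Gamma_\Delta^*(x^w)\ge\langle\lambda_H^\beta,x^w\rangle$. By (5), the cuts $\phi_t^\beta$ are valid when we use $0$ at time $T$. At time $0$, the cut $\frac12\sum_w\langle\lambda_0^0,x^w\rangle$ is valid and vanishes at $0$. The certificate is therefore exact.

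It remains to find the trial points. Let $\lambda$ be one of the vectors $\lambda_t^\beta$, and let $\xi(\lambda)$ be half the indicator of its support. Then $\langle\mu,\xi(\lambda)\rangle-\Gamma(\mu)\le1/2$ on $\Delta$. Equality holds at $\lambda$. It holds nowhere else, because it forces $\mu$ to be supported within the support of $\lambda$ and to have equal block masses. Hence $\Gamma_\Delta^*$ is differentiable at $\xi(\lambda)$.

Take as trial point $x^w=\xi(\lambda_{t-1}^\beta M_t^w)$. This point is interior to $X$, and $\phi_t^\beta$ is the only affine minorant of $V_t$ that touches $V_t$ there. Once the required cuts of stage $t+1$ are present, we have

$$
\phi_t^\beta\le\mathfrak B_t\underline V_{t+1}\le V_t.
$$

Every tight and valid affine cut at this point then equals $\phi_t^\beta$. At time $0$, tightness at $x_0=0$ gives the exact bound. ∎

TDP uses one trial point per stage and per iteration. Alternating between the two sequences above completes one more stage every two iterations, so at most $2T$ iterations suffice.

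## 4 Hardness in the linear-polyhedral framework

We now construct penalties for which it is hard to tell which part of Theorem 8 applies. The table summarizes the results. Sizes are counted per stage, and the unfavourable case refers to inverse-polynomial accuracy.

| Approximation | Favourable case | Unfavourable case | Distinguishing them |
|---|---|---|---|
| Cuts (§4.2) | $2$ | $2^{N^c}$ | NP-hard |
| $V$-shaped functions (§4.3) | $2$ | $2^{N^c}$ | NP-hard |
| Cuts, last cost given by an oracle (§4.4) | $2$ | $2^{\Omega(N^{1/3})}$ | $2^{\Omega(N^{1/3})}$ queries |
| Belief points (Appendix A) | $2N$ | $2^{N^c}$ | NP-hard |

### 4.1 A penalty built from a graph

We need a linear system that has a pure solution if a graph is 3-colourable, and no sparse approximate solution otherwise. Hardness of sparse solutions is a classical subject [2], and our construction uses known devices. Isolating the members of a short list of polynomials by one evaluation appears, for instance, in [7]. Permuting the colours comes from zero-knowledge proofs [11], which were applied to covering problems in [9]. As we recall it, the polynomial-factor hardness of the closest vector problem announced by OpenAI in 2026 also obtains large gaps directly from tables of polynomial evaluations. The proof below relies on none of these results.

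Let $G$ have vertices $1,\dots,n$ and at least one edge. Adding isolated vertices, assume that $n\ge4$ is a power of two. Put

$$
m=6n-1,\qquad \ell=2m(8n+2),
$$

and let $q$ be the least prime greater than $m(n+1)\ell^4$. By Bertrand's postulate, $q$ is polynomial in $n$.

**Polynomials.** An *assignment* gives each vertex $i$ a colour $\chi_i\in\{0,1,2\}$ and two *pads* $r_i,r_i'\in\mathbb F_q$. Start from the complete binary tree whose leaves are the vertices. Replace vertex $i$ by a binary subtree with three leaves, carrying the polynomials

$$
r_i,\qquad r_i'Y,\qquad \chi_iY^{i+1}.
$$

The resulting tree has $m$ nodes and height $\log_2n+2$. For a node $v$, let $Q_v\in\mathbb F_q[Y]$ be the sum of the polynomials at the leaves of its subtree. Its degree is at most $n+1$.

For $a,b\in\mathbb F_q^*$ and an edge $e=\{i,i'\}$ with $i<i'$, the *view* of a polynomial $Q$ is

$$
\pi_{abe}(Q)=\big(Q(a),\ Q(b),\ [Y^{i+1}]Q,\ [Y^{i'+1}]Q\big),
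$$

where brackets extract coefficients. The map $\pi_{abe}$ is linear.

Let $\mu_e$ be the uniform law on the assignments that give different colours to the ends of $e$.

**Blocks.** There are two kinds.

- A *value block* $(v,a)$ has one label for each element of $\mathbb F_q$. An assignment selects the label $Q_v(a)$. These are the scanned blocks.
- In a *view block* $(v,a,b,e)$, an assignment selects the view of $Q_v$ if $v$ is a leaf, and the pair of views of its children otherwise. The labels are those of positive probability under $\mu_e$. The view of a label is the label itself in the first case, and the sum of the pair in the second.

**Tests.** We *link* the following pairs of statistics of labels:

- the first coordinate of the view in $(v,a,b,e)$ and the label in $(v,a)$;
- its second coordinate and the label in $(v,b)$;
- for each child $v'$ of $v$, the corresponding component of the label in $(v,a,b,e)$ and the view in $(v',a,b,e)$.

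For each link and each value taken by either statistic, form the difference of the indicators of the two sets of labels having that value. Also form $\mathbf 1_B-\mathbf 1_{B'}$ for all blocks $B,B'$. Let $\mathcal G\subset\{-1,0,1\}^{\mathcal L}$ contain these vectors and their negatives, and set

$$
\Gamma_G(z)=\max_{g\in\mathcal G}\langle z,g\rangle.
$$

Both $N$ and $|\mathcal G|$ are polynomial in $n$. We fix an absolute constant $c>0$ such that $N^c\le n$.

**Lemma 9.** The function $\Gamma_G$ is a penalty. The construction and a zero $\bar z$ of $\Gamma_G$ can be computed in polynomial time. If $G$ is 3-colourable, then $\bar z$ is a convex combination of pure zeros.

*Proof.* Consider any random assignment whose pads are uniform, mutually independent and independent of the colours. Suppose that each colour is uniform, and that the ends of $e$ receive a uniform pair of distinct colours. These conditions determine the law of the label in $(v,a,b,e)$, as follows.

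If $v$ lies in the subtree replacing vertex $i$, the label depends only on the uniform triple $(\chi_i,r_i,r_i')$.

Otherwise, each child $v'$ contains both pads of some vertex. Conditionally on the colours, $(Q_{v'}(a),Q_{v'}(b))$ is uniform on $\mathbb F_q^2$, or on its diagonal if $a=b$. These pairs are independent for the two children. The other coordinates of the label depend only on the colours of the ends of $e$.

Similarly, $Q_v(a)$ is uniform unless $v$ is a colour leaf, in which case it is a uniform colour times $a^{i+1}$. Its law does not depend on $e$.

All these laws and their supports are computable in polynomial time. Let $\bar z$ give equal mass to all blocks and follow these laws within them. Each link involves a single edge $e$, and both of its statistics describe the same random variable under $\mu_e$. Thus $\Gamma_G(\bar z)=0$. The other properties of a penalty follow directly from the definition of $\mathcal G$.

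If $G$ has a proper colouring, permute its three colours uniformly and draw uniform pads. The conditions above then hold for all edges at once. Each outcome defines a pure zero, and their mean is $\bar z$. ∎

**Lemma 10.** If $G$ is not 3-colourable, then $\Gamma_G$ is $(n,N^{-7})$-diffuse.

*Proof.* Put $\varepsilon=N^{-7}$ and $\tau=N^{-5}$, and suppose that $\Gamma_G(z)\le2\varepsilon$. All masses below are taken under $z$. We use two consequences of this inequality.

- The masses with which two linked statistics fall in a given set differ by at most $2N\varepsilon\le\tau$.
- There are at most $N/2$ blocks, so each has mass at least $2/N-2\varepsilon\ge1/N$.

Suppose, for a contradiction, that the average of $\Theta_B(z)$ over the value blocks is less than $8n+2=\ell/(2m)$. Call a label of a value block *heavy* if its mass is at least $\tau$. For each node $v$, fewer than half of the points $a\in\mathbb F_q^*$ can then have more than $\ell$ heavy labels in $(v,a)$.

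Say that $a$ *separates* a set of polynomials if evaluation at $a$ is injective on it. For each node $v$ of height $h$, we construct a set $R_v$ of at most $\ell$ possible values of $Q_v$ and a set $A_v\subset\mathbb F_q^*$ such that:

**(a)** Every point of $A_v$ separates $R_v$. The number of points outside $A_v$ is at most $(n+1)\ell^4/2$ times the number of internal nodes in the subtree of $v$.

**(b)** For all $a\in A_v$ and all $b,e$, the labels of $(v,a,b,e)$ whose view is outside $\pi_{abe}(R_v)$ have mass at most $\delta_h=5^h(q+7)\tau$.

*First, we form a larger list $\widetilde R$.* If $v$ is a leaf, let $\widetilde R$ contain all possible values of $Q_v$, and let $A_v=\mathbb F_q^*$. These polynomials are multiples of one monomial, so every nonzero point separates them. Property (b) holds for $\widetilde R$ with the bound $\widetilde\delta=0$.

If $v$ has children $v',v''$, let $\widetilde R=R_{v'}+R_{v''}$. Let $A_v$ consist of the points of $A_{v'}\cap A_{v''}$ that separate $\widetilde R$. The list has at most $\ell^2$ members, and two of them agree on at most $n+1$ points. This proves the count in (a). By the links to the children and the linearity of views, (b) holds for $\widetilde R$ with the bound $\widetilde\delta=2(\delta_{h-1}+\tau)$.

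*Second, we shorten the list.* By the choice of $q$, the set $A_v$ contains more than half of $\mathbb F_q^*$. Choose $a^*\in A_v$ such that $(v,a^*)$ has at most $\ell$ heavy labels, and set

$$
R_v=\{Q\in\widetilde R:\ Q(a^*)\text{ is heavy in }(v,a^*)\}.
$$

Since $a^*$ separates $\widetilde R$, we have $|R_v|\le\ell$.

Fix $a\in A_v$ and any $b,e$, and write $R_v(a)=\{Q(a):Q\in R_v\}$. In the block $(v,a^*,a,e)$, the first coordinate of the view fails to be heavy on mass at most $(q+1)\tau$. The view fails to come from $\widetilde R$ on mass at most $\widetilde\delta$. Outside these exceptions it comes from $R_v$, so its second coordinate belongs to $R_v(a)$.

Follow the two links through $(v,a)$ to the block $(v,a,b,e)$. There, the first coordinate is outside $R_v(a)$ on mass at most $\widetilde\delta+(q+3)\tau$. If a view comes from $\widetilde R$ and has its first coordinate in $R_v(a)$, then it comes from $R_v$, because $a$ separates $\widetilde R$. The exceptional mass in (b) is therefore at most

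$$
2\widetilde\delta+(q+3)\tau.
$$

For a leaf, this is at most $\delta_0$. For an internal node, it equals $4\delta_{h-1}+(q+7)\tau\le\delta_h$. This completes the induction.

*Finally, we use the root $v$.* Its bound in (b) is $\delta\le25n^3(q+7)\tau\le N^2\tau$. Fix $a\in A_v$. By (b) and one link, the labels of $(v,a)$ outside $R_v(a)$ have mass at most $\delta+\tau$.

Each $Q\in R_v$ encodes a colouring, which has a monochromatic edge $e$. By the definition of the labels, no label of $(v,a,a,e)$ has view $\pi_{aae}(Q)$. Since $a$ separates $R_v$, every label of that block whose view has first coordinate $Q(a)$ is exceptional in (b). The label $Q(a)$ of $(v,a)$ thus has mass at most $\delta+\tau$.

The total mass of $(v,a)$ is consequently at most

$$
(\ell+1)(\delta+\tau)\le2N^3\tau<1/N,
$$

a contradiction. ∎

### 4.2 SDDP lower approximations

**Theorem 11 (Two cuts or exponentially many).** From a graph $G$, one can compute in polynomial time a linear-polyhedral MSP with state dimension $2N$, horizon at most $N$, fair coin noises, and coefficients in $\{0,\pm\frac12,\pm1\}$. Its value functions are 1-Lipschitz for $\|\cdot\|_\infty$, its optimal value is $0$, and keeping the state at $0$ is optimal. Moreover:

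1. If $G$ is 3-colourable, two affine cuts and one $V$-shaped function per stage close the gap exactly. One SDDP backward pass through two suitable trial points per stage produces such cuts.
2. If $G$ is not 3-colourable, every lower certificate of error at most $N^{-7}$ has size at least $2^{N^c}$.

In particular, distinguishing these cases is NP-hard.

*Proof.* Take $\mathrm{MSP}(\Gamma_G)$. By the minimax theorem, its last cost is

$$
(\Gamma_G)_\Delta^*(x^w)=\min_\rho\ \max_{(j,\beta)\in S}\Big(x^w(j,\beta)-\sum_{g\in\mathcal G}\rho(g)g(j)\Big),
$$

where $\rho$ ranges over the probability vectors on $\mathcal G$. Making $\rho$ the last control gives an explicit linear-polyhedral description of polynomial length, with the same Bellman operators. Now apply Corollary 5, Theorem 8 and Lemmas 9 and 10. The size bound follows from $\mathrm e^n/2\ge2^n\ge2^{N^c}$. ∎

The admissible controls form a fixed box or simplex. These instances therefore satisfy the compactness, Lipschitz and recourse assumptions of [1].

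**Corollary 12 (Non-automatability).** Consider a deterministic algorithm that, given a linear-polyhedral MSP satisfying these assumptions and $\varepsilon>0$, lists a lower certificate of error at most $\varepsilon$.

Unless P = NP, its running time is not polynomial in the input length and $1/\varepsilon$, even on instances that have an exact certificate with two affine cuts per stage. Under the Exponential Time Hypothesis, its running time on the favourable instances of Theorem 11, with $\varepsilon=N^{-7}$, is not $O(2^{N^{c/2}})$.

*Proof.* Run the algorithm on the instance built from $G$, with $\varepsilon=N^{-7}$, and stop it at the supposed time bound. It finishes if $G$ is 3-colourable. Otherwise, for large $n$, it cannot finish, because it must list at least $2^n$ functions. This decides 3-colourability in polynomial time in the first case, and in time $2^{O(\sqrt n)}$ in the second. The latter contradicts the Exponential Time Hypothesis by [14]. ∎

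**Remark 13.** Unless P = NP, two cuts cannot be replaced by one in Theorem 11. For affine functions, the inequality $\phi_t\le\mathfrak B_t\phi_{t+1}$ says that a linear program, whose objective is affine in their coefficients, has nonnegative value. Dualizing these programs shows that the best certificate with one affine cut per stage is found by a single linear program of polynomial size.

### 4.3 $V$-upper approximations

Consider a second problem, with state space $\Delta$, an arbitrary initial state, horizon $H+1$ and no running cost. At stage $0$, the decision maker chooses $x_1\in\Delta$ freely. Afterwards,

$$
x_{t+1}=x_tM_t^{W_{t+1}}\qquad(1\le t\le H),
$$

with fair coin noises. The final cost is $\Gamma_G$.

This MSP is linear-polyhedral. We have $V_t=\Gamma_G$ for $t\ge1$ and $V_0=0$. Any $x_1$ with marginal $\bar z$ is optimal, and the zero cut is an exact lower certificate.

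**Theorem 14.** If $G$ is 3-colourable, two $V$-shaped functions per stage give the exact upper bound for this problem. Otherwise, every upper certificate of error at most $N^{-7}$ has size at least $2^{N^c}$.

*Proof.* In the first case, take a pure zero and use the functions $\|\cdot-\lambda_t^\beta\|_1$ at time $t+1$. They dominate $\Gamma_G$ at the final time. They dominate the Bellman images at times $1,\dots,H$, by (5) and because stochastic matrices are nonexpansive for $\|\cdot\|_1$. At time $0$, the Bellman image is $0$, so $\|\cdot-x_0\|_1$ is tight and valid.

In the second case, apply (2) using, at index $t$, the points of the certificate at time $t+1$. Backward induction gives $\alpha_{t+1}\ge J_t$ on these points. By (1), the final upper bound is at least $\min_\Delta J_0$. Lemmas 6 and 10 conclude the proof. ∎

### 4.4 Costs given by an oracle

Suppose now that an algorithm knows all of $\mathrm{MSP}(\Gamma)$ except its last cost. A query $\xi\in[-1,1]^S$ returns $\Gamma_\Delta^*(\xi)$ and a subgradient. Call the algorithm *sound* if its output is a lower certificate for every penalty consistent with the answers received. SDDP is sound for every choice of trial points.

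**Theorem 15.** Let $k\ge1$ be an integer, $q=24k+9$ and $N=24q^3$. There is a family of penalties on $N$ states, equipped with such oracles, for which every $\mathrm{MSP}(\Gamma)$ has an exact certificate with two affine cuts per stage.

Consider any sound randomized algorithm that makes at most $\mathrm e^k$ queries and returns a certificate of size less than $\mathrm e^k/2$. On some member of the family, its error exceeds $1/(5N)$ with probability at least $1-\mathrm e^{-k}$.

*Proof.* Take $m=12q^2$ blocks of $q$ labels, all scanned. Consider the probability vectors that give mass $1/m$ to each block and are uniform within at least $m/3$ blocks. Let $Z_0$ be their convex hull.

A choice $\omega$ of one label per block defines a vector $z_\omega$, uniform on the chosen labels. Let $Z_\omega=\operatorname{conv}(Z_0\cup\{z_\omega\})$. Let $\Gamma_0$ and $\Gamma_\omega$ be the $\|\cdot\|_1$-distances to these sets. Our family consists of the $\Gamma_\omega$. Each has a pure zero, so Theorem 8 gives the two-cut certificates.

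Put $\tau=1/(mq)=2/N$ and $\varepsilon=1/(5N)$. By concavity, the average of $\Theta_B$ is at least $q/3$ on $Z_0$. Within distance $2\varepsilon$ of $Z_0$, it is at least $q/3-1=8k+2$. Thus $\Gamma_0$ is $(k,\varepsilon)$-diffuse.

Fix an oracle for $\Gamma_0$. Since $(\Gamma_\omega)_\Delta^*\ge(\Gamma_0)_\Delta^*$, the oracle for $\Gamma_\omega$ can give the same answer whenever the two values agree, and we choose it to do so. We claim that, for a fixed query $\xi$ and uniform $\omega$, they disagree with probability at most $\mathrm e^{-q}$.

Put $\hat\xi(j)=\max_\beta\xi(j,\beta)$. Since $\|\hat\xi\|_\infty\le1$, the two values are the maxima of $\langle z,\hat\xi\rangle$ over $Z_\omega$ and $Z_0$. The variables

$$
D_B=\max_{j\in B}\hat\xi(j)-\hat\xi(\omega_B)
$$

are independent. If $d_B=\mathbb E D_B$, then $0\le D_B\le qd_B$. Let $d$ be the $(m/3)$-th smallest of the $d_B$.

Compare $z_\omega$ with the member of $Z_0$ that is uniform on the $m/3$ blocks with smallest $d_B$ and picks a best label elsewhere. A disagreement requires $\sum_BD_B<md/3$, and in particular $d>0$. On the other $2m/3$ blocks, the variables $D_B/(qd_B)$ lie in $[0,1]$ and have total mean $8q$. A disagreement forces their sum below $4q$. Chernoff's inequality bounds this probability by $\mathrm e^{-q}$, as claimed.

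Run the algorithm against $\Gamma_0$, independently of $\omega$. With probability at least $1-\mathrm e^{k-q}\ge1-\mathrm e^{-k}$, it is also a run against $\Gamma_\omega$. By soundness, its output is a certificate for $\Gamma_0$, so Theorem 8 gives $\underline V_0(0)<-\varepsilon$. Both problems have value $0$. Averaging provides a fixed $\omega$ with the stated failure probability. ∎

## Conclusion

- When the dimension is part of the input, no choice of trial points or pruning rule makes SDDP polynomial in the size of its smallest certificate, unless P = NP.
- This already holds when two cuts per stage suffice and the optimal policy is known. Allowing concave cuts does not help.
- The same gap holds for $V$-shaped upper approximations, even after convexification.
- For sound algorithms with oracle access to the last cost, the obstruction is unconditional.

## Perspectives

- Determine the best exponent. We have not optimized $c$ or the accuracy $N^{-7}$.
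- Treat convex quadratic basic functions, for both lower and upper approximations. Our size bounds do not cover them.
- Identify conditions on an MSP that exclude these examples and make short certificates easy to find.

## Appendix A. Belief-point certificates for POMDP

The appendix of [1] proposes applying TDP to POMDP. When costs are minimized, the value functions are concave in the belief. Point-based methods such as HSVI [20] bound them from below by interpolating values at finitely many beliefs.

### A.1 A POMDP built from a graph

Take $S$ as the set of hidden states, a single observation, and the action set $\{0,1\}\times\mathcal G$. At a time $t<H$, the action $(w,g)$ applies $M_{t+1}^w$ at no cost. At time $H$, it costs $-g(j)$ in state $(j,\beta)$, and the process ends. The initial belief $b_0$ has marginal $\bar z$ and all bits zero.

For $t\le H$, the value function is $-\Gamma_G$. It is 1-Lipschitz for $\|\cdot\|_1$, and the optimal value is $0$.

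A *belief-point certificate* consists of finite nonempty sets $P_0,\dots,P_H\subset\Delta$ and values $\alpha_t:P_t\to\mathbb R$. With $\underline V_t=-I_{P_t}(-\alpha_t)$, we require

$$
\alpha_H\le-\Gamma_G\ \text{ on }P_H,\qquad \alpha_{t-1}(p)\le\min_w\underline V_t(pM_t^w)\ \text{ for }p\in P_{t-1}.
$$

Its size is $\max_t|P_t|$ and its error is $-\underline V_0(b_0)$. By (1), this interpolation dominates concave interpolation, its sawtooth simplification, and downward $\|\cdot\|_1$-cones of slope at least $1$. The size lower bound below thus applies to all three.

### A.2 Size of the certificates

**Theorem 16.** If $G$ is 3-colourable, this POMDP has an exact belief-point certificate of size at most $2N$, using only concave interpolation. Otherwise, every belief-point certificate of error at most $N^{-7}$ has size at least $2^{N^c}$. Distinguishing the two cases is NP-hard.

*Proof.* In the first case, Lemma 9 and Carathéodory's theorem express $\bar z$ as a convex combination of at most $N$ pure zeros. For each of them, put $\lambda_t^0$ and $\lambda_t^1$ in $P_t$, with value $0$. The required inequalities follow from (5). Since $b_0$ lies in the convex hull of $P_0$, the certificate is exact.

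In the second case, define $J_t$ by (2). A maximum over $w$ is at least the average over $w$, so backward induction gives $-\alpha_t\ge J_t$ on $P_t$. By (1), the error is at least $\min_\Delta J_0$. Lemmas 6 and 10 conclude the proof. ∎
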